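# Exact Hybrid Inference on Long Chains: A Pisot–Salem Dichotomy for Weighted Model Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing solves weighted model integration (WMI) on trees of bounded diameter by listing the polynomial pieces of every message. On a long chain a message can have exponentially many pieces, and WMI is #P-hard in general. We ask whether inference can be tractable despite this growth, and show that the answer is decided by the arithmetic of the slopes of the constraints. Fix a finite set of real algebraic slopes, and let the constraint boundaries pass through points of a polynomial-size grid. If all slopes are, up to sign, powers of one Pisot or Salem number, then WMI takes polynomial time on chains and on trees with boundedly many leaves. For every other set of slopes it is #P-hard, even on unweighted chains. Thus slope 2 and the golden ratio are tractable, while 3/2, √2 and the pair {2, 3} are hard. The algorithm stores messages as short systems of functional equations and never lists their pieces.

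## 1. Introduction

Many probabilistic models with hard constraints are long and thin. Consider tracking a quantity that decays by a fixed factor at each step, is disturbed by bounded noise, and is observed through interval readings. The model is a chain of real variables, and its diameter is the time horizon.

Weighted model integration (WMI) (Belle et al., 2015) expresses such models directly. The MP-WMI solver of Zeng et al. (2020a) evaluates them exactly by passing piecewise polynomial messages. Its guarantee is a bound on the number of pieces, and this bound is exponential in the diameter. The growth is real: it occurs already when the decay factor is 1/2. Zeng et al. (2019; 2020b) also proved WMI #P-hard on chains. These facts suggest that exponentially many pieces mean intractable inference. Do they?

We make two contributions. First, we give a polynomial-time algorithm for a class of problems with linear diameter and exponentially many pieces. It applies when the slopes are signed powers of a Pisot or Salem number, for instance of an integer. Second, we prove that every other finite set of algebraic slopes is #P-hard on chains.

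Section 2 gives the background and Section 3 states the classification. Section 4 presents the algorithm and Section 5 analyzes it. Related work is discussed in Section 6, and the Appendix contains the remaining proofs.

## 2. Background

**Notation.** Variables are uppercase and their values lowercase. We write $[\![\cdot]\!]$ for an indicator. All computations take place in a fixed real number field, whose elements are stored as rational coordinate vectors. Arithmetic and comparisons then take polynomial time. Hardness refers to polynomial-time Turing reductions.

**Weighted Model Integration.** Let $\Delta$ be a CNF formula over linear atoms in real variables. Some of its literals carry polynomial weights, given densely with rational coefficients. Let $w(\mathbf x)$ be the product of the weights of the literals true at $\mathbf x$. Then

$$\mathsf{WMI}(\Delta,w)=\int [\![\mathbf x\models\Delta]\!]\,w(\mathbf x)\,d\mathbf x .$$

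The unweighted case is written $\mathsf{MI}(\Delta)$. The *primal graph* joins two variables when they share a clause.

**Message Passing.** Suppose the primal graph is a rooted tree. For a variable $Y$ with parent $X$, let $F(x,y)$ collect the clauses and weights on the edge $XY$ and on $Y$ alone. Let $m$ be the product of the messages that $Y$ receives from its children. Then $Y$ sends the message

$$x\mapsto\int F(x,y)\,m(y)\,dy. \tag{1}$$

At the root, the incoming messages times the root's own factor give the unnormalized marginal. Its integral is the WMI (Zeng et al., 2020a).

**Example 1 (Tracking with bounded noise).** Consider

$$|X_0|\le 1\ \wedge\ \bigwedge_{i=1}^n |X_i-\lambda X_{i-1}|\le 1,$$

to which we may add interval readings $l_i\le X_i\le u_i$. Take $\lambda=1/2$ and no readings. The message reaching $X_n$ is proportional to the density of $\sum_{k=0}^n2^{-k}U_k$, where the $U_k$ are independent and uniform on $[-1,1]$. Its $n$-th derivative jumps at each of the $2^{n+1}$ points $\sum_k\pm2^{-k}$. Any solver that lists the pieces of this message takes exponential time.

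**Pisot and Salem Numbers.** A real algebraic integer $\beta>1$ is *Pisot or Salem* if all its other conjugates have modulus at most 1. It is Pisot if they all have modulus below 1, and Salem otherwise. The integers $2,3,\dots$ and the golden ratio are Pisot.

## 3. Tractable Slopes

The known reduction for chains writes subset-sum numbers into the intercepts of the atoms. To isolate the effect of the slopes, we restrict the intercepts to a grid. Univariate atoms, which carry evidence and queries, keep arbitrary precision.

**Definition 2 (Grid problem).** Fix a finite set $S$ of nonzero real algebraic numbers. An *$S$-grid problem* is a WMI problem together with an integer $B\ge1$, given in unary. Every variable ranges over $I=[-B,B]$. Every atom has one of the forms

$$X\bowtie c\qquad\text{or}\qquad Y-a'\bowtie s\,(X-a),$$

where $\bowtie$ is a comparison, $c$ is a rational given in binary, $s\in S$, and $a,a'$ are integers in $I$.

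Exchanging $X$ and $Y$ shows that the slopes $1/s$ are also available.

**Definition 3 ($\mathsf{tree}_L\mathsf{WMI}(S)$ Problem Class).** This class consists of the $S$-grid problems whose primal graph is a tree with at most $L$ leaves. The diameter is unrestricted. Chains are the case $L=2$.

**Theorem 4 (Dichotomy).** *Fix $S$ and an integer $L\ge2$.*

*(i) If $S\subseteq\{\pm\beta^k:k\in\mathbb Z\}$ for some Pisot or Salem number $\beta$, then $\mathsf{tree}_L\mathsf{WMI}(S)$ is solvable exactly in polynomial time.*

*(ii) Otherwise it is #P-hard, even for unweighted chains and a fixed $B$ depending only on $S$.*

*Sketch of Proof.* Part (i) is proved in Sections 4 and 5. For part (ii), a signed sum of chain volumes simulates a machine with one real register. Some product of slopes and inverse slopes expands both in the usual absolute value and in a second one. The second absolute value lets the machine store many independent counters while its register stays bounded. We use these counters to count perfect matchings. See Appendix A.1.

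For rational slopes, that is, for ordinary SMT($\mathcal{LRA}$), the tractable sets are those consisting of signed powers of one integer. So $\{1,2,-1/8\}$ is tractable, while $\{3/2\}$ and $\{2,3\}$ are hard. The set $\{\sqrt2\}$ is hard although $\{2\}$ is tractable. Example 1 is tractable with arbitrary readings whenever $1/\lambda$ is Pisot or Salem.

The bound on the number of leaves cannot be dropped.

**Theorem 5 (Unboundedly many leaves).** *The class $\mathsf{tree}_\infty\mathsf{WMI}(S)$ is solvable in polynomial time if $S\subseteq\{1,-1\}$. Otherwise it is #P-hard, even for unweighted subdivided stars and a fixed $B$.*

*Sketch of Proof.* With slopes $\pm1$, messages have polynomially many pieces. With any other slope, each branch of a star can enforce one constraint on the digits of the central variable. See Appendix A.2.

## 4. Message Passing Without Pieces

In this section and the next, $\beta$ is a Pisot or Salem number of degree $d$, and $K=\mathbb Q(\beta)$. We fix $\kappa$ with $S\subseteq\{\pm\beta^k:|k|\le\kappa\}$.

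### 4.1 Program Representation of Messages

For $a\in K$, let $\|a\|$ be the largest value of $|\tau(a)|$ over the embeddings $\tau:K\to\mathbb C$ other than the identity. If $d=1$, put $\|a\|=0$. The hypothesis on $\beta$ says that $\|\beta\|\le1$.

A *map* is a function $g(x)=\pm\beta^kx+a$ with $|k|\le\kappa$ and $a\in\mathbb Z[\beta]$. We call $k$ its *level*. We first multiply all variables by a fixed positive integer $Q$ with $Qs^{\pm1}\in\mathbb Z[\beta]$ for all $s\in S$. This changes the WMI by a known factor. Each bivariate atom, solved for either variable, now compares that variable with a map whose intercept has $\|a\|=O(B)$.

An *explicit function* is a partition of $I$ into intervals, possibly single points, with a polynomial on each interval. Its breakpoints and coefficients lie in $K$, and $\pm B$ count as breakpoints. All functions on $I$ are extended by zero outside $I$.

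**Definition 6 (Program).** A *program* defines functions $f_1,\dots,f_N$ on $I$ by rules

$$f_i(x)=p_i(x)+\sum_{(q,j,g)}q(x)\,f_j(g(x)). \tag{2}$$

In each *term* $(q,j,g)$, we have $j<i$ and $g$ is a map. The functions $p_i$ and $q$ are explicit, and $q(x)=0$ whenever $g(x)\notin I$. The program is *expanding* if all its maps have level at least 0. Its *size* is its bit length plus $B+H$, where $H\ge1$ bounds $\|a\|$ for all its intercepts $a$.

A short program can define a function with exponentially many pieces, because each rule can pull back the breakpoints of earlier functions through several maps.

### 4.2 Message-Passing Scheme

The central step removes contracting maps. We substitute the rule of $f_j$ into every term of negative level, and leave all other terms as references.

---
**Algorithm 1** normalize$(f_1,\dots,f_N)$

1. **for** $i=1,\dots,N$, and within it **for** $j=i-1,\dots,1$:
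2. &emsp; in the rule of $f_i$, replace each term $(q,j,g)$ of negative level by $q(x)$ times the current rule of $f_j$ evaluated at $g(x)$;
3. &emsp; merge terms with the same index and map, and delete terms whose coefficient is identically zero.
---

**Proposition 7 (Normalization).** *Algorithm 1 runs in time polynomial in the size of the program. It returns an expanding program of polynomial size for the same functions.*

**Proposition 8 (Evaluation).** *Given a program and $t\in K\cap I$, the values $f_i(t)$ can be computed in polynomial time.*

**Proposition 9 (Product).** *Given programs for two functions, a program of polynomial size for their product can be computed in polynomial time.*

Integration needs more care. Paying a polynomial blow-up at every edge would be too costly, so we handle a whole path at once. Write

$$f^{[b]}(z)=\int_{-B}^z y^bf(y)\,dy\qquad(z\in I).$$

An *integral program* is a program whose rules may also contain terms

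$$q(x)\,f_j^{[b]}(g(x))\qquad\text{and}\qquad q(x)\,f_j^{[b]}(c).$$

Here $q,j,g$ are as in Definition 6, $c\in K\cap I$, and $b$ is given in unary.

**Proposition 10 (Integration).** *An integral program can be converted in polynomial time into a program of polynomial size that defines the same functions, together with auxiliary ones.*

**Proposition 11 (Messages).** *The message (1) is a sum of terms $q(x)m^{[b]}(g(x))$ and $q(x)m^{[b]}(c)$. These terms can be computed from the factor $F$ alone in polynomial time.*

The solver is now as follows. Cut the rooted tree into upward paths at the variables with two or more children, and process the paths from the leaves to the root.

1. At the bottom of a path, take the product of the incoming messages (Proposition 9). At a leaf, take the constant 1.
2. Append one rule for each edge of the path (Proposition 11).
3. Convert the resulting integral program into a program (Proposition 10).

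At the root, multiply the incoming messages and the root's own factor to obtain the marginal $p$. Build a program for $p^{[0]}$ by Proposition 10, and evaluate it at $B$ by Proposition 8.

### 4.3 Amortization

The program for $p^{[0]}$ represents the whole unnormalized distribution function of the root. Each further interval query on that variable costs two evaluations. Any variable can serve as the root.

## 5. Complexity Analysis

The arithmetic of $\beta$ enters through the sets

$$\Lambda(H)=\{a\in\mathbb Z[\beta]:\|a\|\le H\},\qquad H\ge1.$$

Since $\|\beta\|\le1$, they satisfy

$$\pm\beta^k\Lambda(H)\subseteq\Lambda(H)\quad(k\ge0),\qquad \Lambda(H)+\Lambda(H')\subseteq\Lambda(H+H'). \tag{3}$$

They are also sparse, by the separation argument of Garsia (1962).

**Proposition 12 (Separation).** *A real interval of length $T$ contains at most $1+T(2H)^{d-1}$ elements of $\Lambda(H)$.*

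*Proof.* The difference of two distinct elements is a nonzero algebraic integer, so its norm has modulus at least 1. Its images under the other $d-1$ embeddings have modulus at most $2H$. Hence the difference has modulus at least $(2H)^{1-d}$. ∎

A composition of maps can involve negative powers of $\beta$, and these produce the exponentially many breakpoints. Algorithm 1 is arranged so that the intercepts and breakpoints it stores involve only nonnegative powers. By (3) and Proposition 12, there are polynomially many of them.

*Proof of Theorem 4(i).* A rooted tree with at most $L$ leaves needs at most $L-1$ binary products of messages, and it splits into at most $2L$ paths. The solver therefore calls Propositions 8–10 only $O(L)$ times, whatever the lengths of the paths. Each call takes polynomial time and has output of polynomial size. Since $L$ is fixed, the total time is polynomial. ∎

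The proof works for any explicit univariate factors. We may therefore attach trees of bounded depth, with arbitrary rational atoms, to every variable, since MP-WMI reduces them to explicit messages in polynomial time. After rescaling, this enlarged class contains the bounded-diameter class of Zeng et al. (2020a) for polynomial weights and bounded domains.

## 6. Related Work

The closest work is the line from SMI (Zeng & Van den Broeck, 2019) to MP-WMI (Zeng et al., 2020a), together with the hardness results of Zeng et al. (2019; 2020b). It classifies problems by treewidth and diameter. Theorem 4(i) gives tractability at linear diameter. Theorem 4(ii) gives hardness with a fixed finite set of bivariate atoms.

Exact volumes are known to be tractable for tree-shaped order constraints (Amarilli et al., 2017) and for a fixed number of constraints with small coefficients (Buchheim, 2026). The functions computed there have polynomially many pieces. Alsmeyer et al. (2021) derive exact formulas for persistence probabilities of autoregressive sequences with uniform noise. They note that the formulas become increasingly complicated for decay factors in $(1/2,1)$. Theorem 4(i) computes these probabilities in polynomial time at every inverse Pisot or Salem factor.

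Arithmetic thresholds are familiar in automata theory. Pisot bases govern digit normalization by finite automata (Berend & Frougny, 1994). Among rational discount factors, the integers are exactly those that guarantee determinization of discounted-sum automata (Boker & Henzinger, 2014).

Several of our tools are borrowed. Algorithm 1 follows the summarization idea for pushdown systems (Bouajjani et al., 1997; Reps et al., 2005), with the level in the role of stack height. The growth of remainders under a large conjugate is a classical argument on $\beta$-expansions (Schmidt, 1980). Encoding numbers by short words of affine maps appears in the subset-sum hardness of Myasnikov et al. (2015). Extracting counts from signed combinations of volumes goes back to Dyer & Frieze (1988).

## 7. Conclusions

The number of pieces in a message does not determine the complexity of WMI. For grid problems on chains, and on trees with boundedly many leaves, the tractable slopes are exactly the signed powers of a Pisot or Salem number, unless $\mathsf{FP}=\#\mathsf P$.

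The algorithm has not been implemented, and its exponent grows with $d$ and $L$. Our hard chains use both a slope and its inverse. We do not settle the one-directional case, such as Example 1 with $\lambda=2/3$.

## References

- Alsmeyer, G., Bostan, A., Raschel, K., and Simon, T. Persistence for a class of order-one autoregressive processes and Mallows–Riordan polynomials. arXiv:2112.03016, 2021.
- Amarilli, A., Amsterdamer, Y., Milo, T., and Senellart, P. Top-k querying of unknown values under order constraints. *ICDT*, 2017.
- Belle, V., Passerini, A., and Van den Broeck, G. Probabilistic inference in hybrid domains by weighted model integration. *IJCAI*, 2015.
- Berend, D. and Frougny, C. Computability by finite automata and Pisot bases. *Math. Systems Theory*, 27, 1994.
- Boker, U. and Henzinger, T. A. Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.*, 10, 2014.
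- Bouajjani, A., Esparza, J., and Maler, O. Reachability analysis of pushdown automata: application to model-checking. *CONCUR*, 1997.
- Buchheim, C. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.
- Dyer, M. E. and Frieze, A. M. On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.*, 17, 1988.
- Garsia, A. M. Arithmetic properties of Bernoulli convolutions. *Trans. Amer. Math. Soc.*, 102, 1962.
- Myasnikov, A., Nikolaev, A., and Ushakov, A. Knapsack problems in groups. *Math. Comp.*, 84, 2015.
- Reps, T., Schwoon, S., Jha, S., and Melski, D. Weighted pushdown systems and their application to interprocedural dataflow analysis. *Sci. Comput. Program.*, 58, 2005.
- Schmidt, K. On periodic expansions of Pisot numbers and Salem numbers. *Bull. London Math. Soc.*, 12, 1980.
- Valiant, L. G. The complexity of computing the permanent. *Theoret. Comput. Sci.*, 8, 1979a.
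- Valiant, L. G. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8, 1979b.
- Zeng, Z. and Van den Broeck, G. Efficient search-based weighted model integration. *UAI*, 2019.
- Zeng, Z., Yan, F., Morettin, P., Vergari, A., and Van den Broeck, G. Hybrid probabilistic inference with logical constraints: tractability and message passing. arXiv:1909.09362, 2019.
- Zeng, Z., Morettin, P., Yan, F., Vergari, A., and Van den Broeck, G. Scaling up hybrid probabilistic inference with logical and arithmetic constraints via message passing. *ICML*, 2020a.
- Zeng, Z., Morettin, P., Yan, F., Vergari, A., and Van den Broeck, G. Probabilistic inference with algebraic constraints: theoretical limits and practical approximations. *NeurIPS*, 2020b.

## A. Proofs

### A.1 THEOREM 4(ii)

**Machines.** A *machine* has layers $1,\dots,N$ with slopes $s_i\in S\cup S^{-1}$. A configuration $(c,z)$ consists of a state $c\in\{0,1\}$ and a real register $z$. The initial configuration is $(0,0)$.

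In layer $i$, each state $c$ has one or two distinct transitions $(c',a)$ with $a\in\mathbb Z$. Such a transition leads from $(c,z)$ to $(c',s_iz+a)$. If there are two, the lexicographically larger one has sign $-1$. All other transitions have sign $+1$. A run $\rho$ has as its sign the product of the signs of its transitions, and $z_\rho$ denotes its final register. We require all runs to end in state 0.

For an integer $C$, the machine is *$C$-bounded* if $|a|\le C$ in all transitions and $|z|\le C-1$ in all reachable configurations.

Every element of the multiplicative group $\langle S\rangle$, including 1, is a nonempty product of elements of $S\cup S^{-1}$. We may therefore use finitely many fixed elements of $\langle S\rangle$ as slopes. Such a layer is replaced by several layers, all but the last of which keep the state and add 0. This increases $N$ and $C$ by constant factors.

**Splines.** For $\varepsilon>0$, let $\chi$ be the indicator of $[0,\varepsilon)$ and let $\nabla f(x)=f(x)-f(x-\varepsilon)$. Using convolution powers, put

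$$\varphi_i=\nabla^{N-i}\chi^{*(i+1)}\qquad(0\le i\le N).$$

The identity $\int_{-\infty}^x\nabla f=(\chi*f)(x)$ and the definition give the following facts.

- Each $\varphi_i$ is supported in $[0,(N+1)\varepsilon]$.
- For $i\ge1$, we have $\int_{-\infty}^x\varphi_{i-1}=\varphi_i(x)$ and $\int_{\mathbb R}\varphi_{i-1}=0$.
- We have $\varphi_N\ge0$ and $\int\varphi_N=\varepsilon^{N+1}$.
- On $[j\varepsilon,(j+1)\varepsilon)$, the function $\varphi_0$ equals $(-1)^j\binom Nj$.

**Lemma 13.** *Take a $C$-bounded machine. Put $B=4C$, $\sigma_0=1$ and $\sigma_i=s_1\cdots s_i$. Suppose that $(N+1)\varepsilon|\sigma_i|<1$ for $0\le i\le N$. There are grid formulas $\Gamma_i(X_{i-1},X_i)$, each with a bounded number of atoms, such that the functions*

$$\mu_0=\varphi_0,\qquad\mu_i(y)=\int_I[\![\Gamma_i(x,y)]\!]\,\mu_{i-1}(x)\,dx$$

*satisfy*

$$\mu_N(y)=\alpha\sum_\rho\operatorname{sign}(\rho)\,\varphi_N\!\Big(\frac{y-z_\rho}{\sigma_N}\Big),\qquad\alpha=\prod_{i=1}^N|\sigma_{i-1}|\operatorname{sgn}\sigma_i .$$

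*Proof.* Encode $(c,z)$ by the number $3Cc+z$. A transition $(c',a)$ out of $c$ acts on codes by

$$g(x)=s_i(x-3Cc)+3Cc'+a .$$

This line passes through an integer point of $I^2$. Let $\Gamma_i$ be the disjunction, over $c\in\{0,1\}$, of

$$|x-3Cc|<C\ \wedge\ g(x)\le y\ \wedge\ y<g'(x).$$

Here $g<g'$ correspond to the transitions out of $c$ in lexicographic order. The last conjunct is omitted when there is only one transition. On the interval $|x-3Cc|<C$, the indicator of $\Gamma_i$ is therefore the signed sum of $[\![g(x)\le y]\!]$ over the transitions out of $c$.

We show by induction that $\mu_i$ is a signed sum, over the runs of the first $i$ layers, of the functions $\varphi_i((y-t)/\sigma_i)$, times the first $i$ factors of $\alpha$. Here $t$ is the code of the configuration reached.

By the choice of $\varepsilon$, each summand of $\mu_{i-1}$ is supported inside the interval of its own state. Substituting $x=t+\sigma_{i-1}u$ gives

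$$\int[\![g(x)\le y]\!]\,\varphi_{i-1}\Big(\frac{x-t}{\sigma_{i-1}}\Big)dx=|\sigma_{i-1}|\int[\![\sigma_iu\le y-g(t)]\!]\,\varphi_{i-1}(u)\,du .$$

The right side equals $|\sigma_{i-1}|\operatorname{sgn}(\sigma_i)\,\varphi_i((y-g(t))/\sigma_i)$. For $\sigma_i<0$ this uses $\int\varphi_{i-1}=0$. Summing over transitions completes the induction. ∎

**Lemma 14.** *Suppose $S$ fails the hypothesis of Theorem 4(i). Then there are $\gamma\in\langle S\rangle$ with $|\gamma|>1$ and an integer $r_0\ge1$ with the following property. Define*

$$a_k=\lfloor\gamma r_k\rfloor,\qquad r_{k+1}=\gamma r_k-a_k .$$

*For each $m\ge2$, one can find in time polynomial in $m$ positive indices $k_0,\dots,k_m$, bounded by a polynomial in $m$, such that the numbers $\delta_u=r_{k_u}-r_{k_0}$, $1\le u\le m$, satisfy:*

1. *$|\delta_u|<m^{-2}$;*
2. *$\sum_uc_u\delta_u\ne0$ for every nonzero integer vector $c$ with all $|c_u|\le m$.*

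*Proof.* *Choice of $\gamma$.* Let $G$ be the group generated by the numbers $|s|$, $s\in S$. It is nontrivial, since otherwise $S\subseteq\{\pm2^0\}$. If $G$ is cyclic, its generator above 1 is not Pisot or Salem, by assumption.

If $G$ is not cyclic, it is dense in the positive reals and has infinitely many elements in $(1,2)$. Only finitely many of these can be Pisot or Salem, because such numbers are algebraic integers of bounded degree whose conjugates all have modulus below 2.

In both cases we obtain $\gamma\in\langle S\rangle$ such that $|\gamma|>1$ is not Pisot or Salem.

*A second absolute value.* We find an absolute value $|\cdot|_v$ on $\mathbb Q(\gamma)$, an integer $r_0$ and a constant $\omega>1$ such that

$$|r_{k+1}|_v\ge\omega|r_k|_v>0\qquad(k\ge1). \tag{4}$$

Suppose first that $\gamma$ is not an algebraic integer. Then some extension $|\cdot|_v$ of a standard $p$-adic absolute value has $|\gamma|_v>1$. Take $r_0=1$. Since $|a_k|_v\le1$, the ultrametric inequality gives $|r_k|_v=|\gamma|_v^k$.

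Otherwise some embedding $\tau$ has $\tau(\gamma)\ne\gamma$ and $R=|\tau(\gamma)|>1$. Put $|x|_v=|\tau(x)|$. For $k\ge1$ we have $r_k\in[0,1)$, so $|a_k|\le|\gamma|+1$ and

$$|r_{k+1}|_v\ge R|r_k|_v-|\gamma|-1 .$$

Thus (4) holds with $\omega=(1+R)/2$ provided that $|r_1|_v\ge2(|\gamma|+1)/(R-1)$. This is true for large $r_0$, because $\tau(r_1)=r_1+r_0(\tau(\gamma)-\gamma)$.

*Independence.* Choose $M=O(\log m)$ with $\omega^M>m^4+1$. A nonzero integer $c$ with $|c|\le m^2$ has $m^{-2}\le|c|_v\le m^2$.

Consider a nontrivial combination of $r_M,r_{2M},\dots$ with integer coefficients of modulus at most $m^2$. Let $r$ be the last number with a nonzero coefficient. Its term has $v$-value at least $m^{-2}|r|_v$. By (4), the earlier terms together have $v$-value at most

$$\frac{m^2|r|_v}{\omega^M-1}<m^{-2}|r|_v .$$

So the combination is nonzero.

Finally, split $[0,1)$ into $m^2$ half-open intervals of equal length. One of them contains $r_{jM}$ for $m+1$ values of $j\in\{1,\dots,m^3+1\}$. Take the corresponding indices as $k_0,\dots,k_m$. Property 1 is immediate. Property 2 follows because $\sum c_u\delta_u$ is a combination of the kind just considered. ∎

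**The reduction.** Counting perfect matchings is #P-hard (Valiant, 1979a). Take a simple graph with vertices $1,\dots,m$, where $m$ is even, and a nonempty edge set $E$.

The following subroutine adds $\pm r_k$ to the register in state 1 and leaves the register unchanged in state 0. It never changes the state, and in state 0 it always adds 0.

1. Apply $k$ layers of slope $\gamma^{-1}$, adding 0.
2. Apply one layer of slope 1, adding $\pm r_0$ in state 1.
3. For $j=0,\dots,k-1$, apply a layer of slope $\gamma$, adding $\mp a_j$ in state 1.

Suppose the subroutine starts from $(1,z)$. After $j$ layers of step 3, the register is $\gamma^{j-k}z\pm r_j$. So the subroutine is correct, and the register stays within $|z|+r_0$ in absolute value. Its slopes multiply to 1.

For each edge $uv$ in turn, the machine does three things.

1. It branches to state 0 or 1, with slope 1 and adding 0.
2. It runs the subroutines for $+r_{k_u}$, $-r_{k_0}$, $+r_{k_v}$ and $-r_{k_0}$.
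3. It returns to state 0, with slope 1 and adding 0.

Runs correspond to sets $F\subseteq E$. The run for $F$ has sign $(-1)^{|F|}$ and final register

$$z_F=\sum_u\deg_F(u)\,\delta_u .$$

By Lemma 14(1), the register has modulus below 2 between subroutines. Hence the machine is $C$-bounded for a constant $C$ depending only on $S$. It has polynomially many layers, and $\sigma_N=1$.

Put $z^*=\sum_u\delta_u$. By Lemma 14(2), $z_F=z^*$ holds exactly when $F$ is a perfect matching.

Each $z_F-z^*$ is an integer polynomial in $\gamma$ of polynomial degree with polynomially bounded coefficients. Multiplying it by a polynomial power of a fixed integer gives an algebraic integer whose conjugates are at most $2^{\operatorname{poly}(m)}$ in modulus. A nonzero algebraic integer has norm of modulus at least 1. So there is a computable rational $\eta=2^{-\operatorname{poly}(m)}<1$ with $|z_F-z^*|\ge\eta$ whenever $z_F\ne z^*$.

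Choose a rational $\varepsilon$ of polynomial length that satisfies the hypothesis of Lemma 13 and $(N+1)\varepsilon<\eta/4$. Choose an interval $J$ with rational endpoints of polynomial length such that

$$[z^*,z^*+\eta/4]\subseteq J\subseteq(z^*-\eta/2,\,z^*+\eta/2).$$

In Lemma 13, the summands for perfect matchings are supported in $J$, and all others vanish on $J$. Let

$$\Delta_j=\big(j\varepsilon\le X_0<(j+1)\varepsilon\big)\wedge\bigwedge_{i=1}^N\Gamma_i\wedge(X_N\in J).$$

Then

$$\sum_{j=0}^N(-1)^j\binom Nj\mathsf{MI}(\Delta_j)=\int_J\mu_N=(-1)^{m/2}\,\alpha\,\varepsilon^{N+1}\cdot\#\{\text{perfect matchings}\}.$$

Each $\Delta_j$ is an unweighted $S$-grid problem on a chain with $B=4C$. The factor in front of the count is nonzero and computable. ∎

### A.2 THEOREM 5

**Tractability.** Let $S\subseteq\{\pm1\}$. Let $P$ be the set of points of $I$ of the form $\pm c+a$, where $a\in\mathbb Z$ and $c$ is $0$, $1/2$, or a threshold of a univariate atom. The set $P$ has polynomial size. It contains the coordinates of all crossings of atom boundaries in $I^2$, and it is closed under the maps $x\mapsto\pm x+a$ within $I$. By induction, all breakpoints of messages lie in $P$.

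Degrees are at most the number of variables plus the total degree of the weights. For bit lengths, write each message over a common denominator. Products multiply these denominators and the coefficient norms. One integration multiplies each by at most $2^{\operatorname{poly}}$. So the bit length at a variable is at most the sum of those at its children plus a fixed polynomial. Hence MP-WMI runs in polynomial time.

**Hardness.** If $S\not\subseteq\{\pm1\}$, fix $\theta\in\langle S\rangle$ with $0<\theta\le1/3$. We count the independent sets of a graph with vertices $1,\dots,m$ and nonempty edge set $E$. This is counting for monotone 2SAT, which is #P-hard (Valiant, 1979b).

For each edge $uv$ with $u<v$, build a machine with $m$ layers of slope $\theta$. Layer $i$ chooses a bit $b_i$ and adds it to the register. The state remembers $b_u$ until layer $v$, where $b_v=1$ is forbidden if $b_u=1$, and the state then returns to 0. The runs are the vectors $\mathbf b$ with $b_ub_v=0$, and they end at

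$$z_{\mathbf b}=\sum_ib_i\theta^{m-i}.$$

These points lie in $[0,3/2]$, and distinct vectors give points at least $\theta^{m-1}/2$ apart.

Apply Lemma 13 to all machines with the same $C$ and the same rational $\varepsilon$. They share $N$, $\alpha$ and $\sigma_N=\theta^m$. The summands for distinct $\mathbf b$ have disjoint supports, since their width is less than $\theta^m$.

Take two copies of each chain, so that signs are squared, and identify the last variables of all $2|E|$ chains. With weight $\varphi_0$ on the first variable of each chain, the integral is

$$\alpha^{2|E|}\,\theta^m\Big(\int\varphi_N^{2|E|}\Big)\cdot\#\{\text{independent sets}\}.$$

The factor in front of the count is nonzero and computable in polynomial time.

It remains to remove the signed weight. Write $\varphi_0=\varphi_0^+-\varphi_0^-$ with nonnegative parts, and use the weight $2^{-N}(\varphi_0^++t\varphi_0^-)$ instead. The integral becomes a polynomial in $t$ of degree at most $2|E|$. Its value at $t=-1$ is the quantity above times $2^{-2|E|N}$. We recover that value by interpolation from $2|E|+1$ rational values $t\in[0,1]$.

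For such $t$, the weight equals some $w_j\in[0,1]$ on $[j\varepsilon,(j+1)\varepsilon)$. We realize it by extending each chain with a variable $Z$ and the constraints

$$Z\ge0,\qquad0\le X_0<(N+1)\varepsilon,\qquad\big(j\varepsilon\le X_0<(j+1)\varepsilon\big)\Rightarrow Z\le w_j\quad(0\le j\le N).$$

The result is an unweighted subdivided star. ∎

### A.3 PROPOSITION 7

Substitution preserves the functions. It creates only terms with smaller indices, so after the inner loop no term of negative level remains in rule $i$. We must bound everything that the algorithm stores.

**Paths.** A *path* from $i$ is a sequence of terms $(q_1,j_1,g_1),\dots,(q_n,j_n,g_n)$ of the input program, each taken from the rule of the preceding index, starting with rule $i$. Thus $n<N$. Let $j_0=i$, let $G_0$ be the identity, and let $G_r=g_r\circ\dots\circ g_1$. Let $h_r$ be the sum of the first $r$ levels, and let $a_r$ be the intercept of $g_r$. Then

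$$G_r(x)=\pm\beta^{h_r}x+\sum_{u\le r}\pm\beta^{h_r-h_u}a_u,\qquad G_r^{-1}(y)=\pm\beta^{-h_r}y+\sum_{u\le r}\pm\beta^{-h_u}a_u. \tag{5}$$

The *coefficient* of the path is $Q(x)=\prod_{r=1}^nq_r(G_{r-1}(x))$.

Call the path *low* if $h_r\le0$ for all $r\le n$. The empty path is low. Call a nonempty path a *valley* if $|h_n|\le\kappa$ and $h_r\le\min(0,h_n)$ for $0<r<n$.

**Invariant.** At all times, the rule of $f_i$ is obtained by merging summands of two kinds:

- $Q(x)\,p_{j_n}(G_n(x))$, for some low paths from $i$;
- $Q(x)\,f_{j_n}(G_n(x))$, for some valleys from $i$.

This holds initially, because single terms are valleys. A substitution extends a valley with $h_n<0$ by the paths in an already normalized rule. Extending it by a low path gives a low path. Extending it by a valley of final level $h'\ge0$ gives final level $h_n+h'\in[-\kappa,\kappa)$. All interior levels of the extended path are at most $h_n$, which is at most $\min(0,h_n+h')$. So it is again a valley.

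A substitution only unrolls recursion (2) further, so no path is counted twice in either sum.

**Number of terms.** For a valley, $h_n-h_u\ge0$ for $1\le u\le n$. By (3) and (5), the intercept of $G_n$ lies in $\Lambda(NH)$. In particular, $G_n$ is a map.

If a merged coefficient is not identically zero, then some $x\in I$ has $G_n(x)\in I$. So the intercept has modulus at most $(1+\beta^\kappa)B$. By Proposition 12, there are polynomially many such maps, and hence polynomially many terms.

**Number of breakpoints.** Every stored breakpoint has the form $G_r^{-1}(c)$, where $c$ is a breakpoint of the input and $h_1,\dots,h_r\le0$. Indeed, a valley contributes only indices $r<n$, and a low path contributes $r\le n$.

By (3) and (5), the breakpoint lies in $\pm\beta^kc+\Lambda(NH)$ for some $0\le k\le\kappa N$. Proposition 12 shows that each of these polynomially many sets has polynomially many points in $I$.

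**Bit lengths.** Degrees are at most $N$ times the largest input degree. Breakpoints and intercepts have polynomial length by (5).

Each stored polynomial coefficient is a sum of at most exponentially many products. Each product has polynomially many factors, taken from the input coefficients, slopes and intercepts. These sums have a common denominator of polynomial length, and their coordinates have at most exponential magnitude. So they have polynomial length.

The algorithm thus performs polynomially many operations on explicit functions of polynomial size. Its output has intercepts in $\Lambda(NH)$, so its size is polynomial. ∎

### A.4 PROPOSITION 8

By Proposition 7, we may assume that the program is expanding. Evaluate (2) recursively with memoization, skipping arguments outside $I$.

Every argument reached is $G_r(t)$ for a path whose partial levels $h_u$ are nondecreasing. By (3) and (5), it lies in $\pm\beta^kt+\Lambda(NH)$ for some $0\le k\le\kappa N$. By Proposition 12, only polynomially many such arguments lie in $I$.

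Each value is a sum over paths of products, so it has polynomial length, as in Appendix A.3. ∎

### A.5 PROPOSITION 9

Concatenate the two programs and normalize the result to an expanding program $f_1,\dots,f_N$ with bound $H$. We want a program for $f_{i_0}f_{j_0}$.

For an affine function $g$ with slope $\pm\beta^k$, $0\le k\le\kappa$, define on $I$

$$P_{i,j,g}(x)=f_i(x)\,f_j(g(x)).$$

Let $\chi_g(x)=[\![g(x)\in I]\!]$. Expanding $f_i$ by its rule gives

$$P_{i,j,g}(x)=\chi_g(x)\,p_i(x)\,f_j(g(x))+\sum_{(q,l,g')}\chi_g(x)\,q(x)\,T_{l,g'}(x),$$

where

$$T_{l,g'}(x)=\begin{cases}P_{l,\,j,\,g\circ g'^{-1}}(g'(x))&\text{if the level of $g'$ is at most that of $g$},\\[2pt] P_{j,\,l,\,g'\circ g^{-1}}(g(x))&\text{otherwise.}\end{cases}$$

In both cases the new third index has level in $[0,\kappa]$, and the sum of the first two indices decreases.

Generate triples starting from $(i_0,j_0,\mathrm{id})$. Discard those with $g(I)\cap I=\emptyset$, since their functions vanish.

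By induction, every generated triple has $g=G'\circ G^{-1}$. Here $G$ and $G'$ are the compositions along two paths that end at $i$ and $j$ respectively and start at $i_0$ and $j_0$ in some order. The program is expanding, so $G(0),G'(0)\in\Lambda(NH)$ by (3) and (5). Write $g(x)=sx+a$. As $s$ has nonnegative level,

$$a=G'(0)-sG(0)\in\Lambda(2NH).$$

For a retained triple we also have $|a|\le(1+\beta^\kappa)B$. By Proposition 12, there are polynomially many retained triples, and each $g$ is a map. List their rules after $f_1,\dots,f_N$, in increasing order of $i+j$. This is the required program. ∎

### A.6 PROPOSITION 10

Let $D$ be one more than the largest value of $\deg q+b$ over all terms, with $b=0$ for ordinary terms. After each $f_i$ we insert the functions $f_i^{[r]}$ for $0\le r\le(N-i)D$. Every $f_j^{[b]}$ used in the input is now in the list.

**Rules for the new functions.** Integrate $x^r$ times the rule of $f_i$. The part $p_i$ contributes an explicit function. A term $q(x)f_j^{[b]}(c)$ contributes an explicit function times the constant $f_j^{[b]}(c)$.

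Split each remaining term into monomials on open intervals. It then suffices to integrate

$$[\![l<x<u]\!]\,x^e\,h(g(x)),$$

where $h$ is $f_j$ or $f_j^{[b]}$, $g([l,u])\subseteq I$, and $e\le r+\deg q$. Let $s$ be the slope of $g$. An antiderivative of $x^eh(g(x))$ on $[l,u]$ is

$$A(x)=\frac1s\int_{-B}^{g(x)}\big(g^{-1}(y)\big)^e f_j(y)\,dy\qquad\text{if }h=f_j,$$

$$A(x)=\frac1{e+1}\int_{-B}^{g(x)}\Big(x^{e+1}-\big(g^{-1}(y)\big)^{e+1}\Big)y^bf_j(y)\,dy\qquad\text{if }h=f_j^{[b]}.$$

Both formulas are checked by differentiation. In the second, the boundary term vanishes because $g^{-1}(g(x))=x$.

Expanding the powers writes $A(x)$ as a combination of the values $f_j^{[r']}(g(x))$ with polynomial coefficients. Here $r'\le r+D\le(N-j)D$, so these functions are in the list. The contribution to $f_i^{[r]}(x)$ is

$$[\![l<x<u]\!]\,\big(A(x)-A(l)\big)+[\![x\ge u]\!]\,\big(A(u)-A(l)\big).$$

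We have obtained rules of the form (2), of polynomial size and with no new maps. The one difference is that the explicit parts depend affinely on a vector $\xi$ of polynomially many unknown constants $f_j^{[r]}(c)$. The points $c$ are those of the input and the points $g(l)$, $g(u)$. The rules for $f_i$ and $f_i^{[r]}$ involve only unknowns with $j<i$.

**Finding the constants.** Substituting any vector for $\xi$ gives an ordinary program, whose function values depend affinely on that vector. Evaluate it at all the points $c$ by Proposition 8, once for $\xi=0$ and once for each unit vector.

This yields a linear system $\xi=v+W\xi$ with entries of polynomial length, which the true constants satisfy. An unknown with index $i$ depends only on unknowns with smaller indices, so $W$ is strictly triangular and the solution is unique. Gaussian elimination over $K$ finds it in polynomial time. Substituting it gives the required program. ∎

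### A.7 PROPOSITION 11

The atoms of $F(x,y)$ change truth value only on vertical lines and on graphs $y=u(x)$, where each $u$ is a constant or a map. Add the constants $\pm B$ to these functions. Cut $I$ at the vertical lines and wherever two of the graphs cross, and treat each cut point as a piece of its own. There are polynomially many pieces.

On a piece $J$, the functions with values in $I$ have a fixed order

$$-B=u_0(x)\le u_1(x)\le\dots\le u_k(x)=B .$$

On the strip $u_{t-1}(x)<y<u_t(x)$, all atoms have fixed truth values. So $F$ is a polynomial $\sum_{a,b}w_{t,a,b}\,x^ay^b$ there, namely zero or a product of literal weights. For $x\in J$, the message (1) equals

$$\sum_{t,a,b}w_{t,a,b}\,x^a\Big(m^{[b]}(u_t(x))-m^{[b]}(u_{t-1}(x))\Big).$$

Multiplying by $[\![x\in J]\!]$ and summing over the pieces gives the claimed terms. ∎
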